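# Stationary Policies in Undiscounted Decision Problems with Recursive Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ornstein's theorem states that countable decision problems with non-negative rewards have uniformly nearly optimal stationary policies. We determine when its version for bounded values survives the replacement of the expectation by a recursively applied risk criterion. For a convex criterion it survives if and only if the risk premium of small gambles is at most a constant times their variance. For a positively homogeneous criterion it survives if and only if the criterion is concave. In particular, it fails for every coherent criterion except the expectation, the minimax criterion included.

## 1 Introduction

Think of a rover that gathers samples on a distant planet. Each sample brings a reward, the mission has no deadline, and nothing is discounted. The state consists of a position and a few counters, so the state space $\mathcal X$ is countable. The engineers would like to upload one table, assigning an action to each state, which is nearly optimal wherever the rover may find itself, for instance after a restart has erased its memory.

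If performance is measured by the expected total reward, such a table exists. Ornstein [9] proved that if the rewards are non-negative and the optimal value $V$ is finite, then for every $\varepsilon>0$ some stationary policy earns at least $(1-\varepsilon)V$ from all states. This does not follow from the Bellman equation, since a greedy policy may postpone its rewards for ever.

A cautious designer will replace the expectation at each step by a risk criterion $\rho$. In terms of costs, future costs $f$ are then propagated by
$$(\mathcal Qf)(x,a)=\rho\big(c(x,a,y)+f(y)\big),\qquad y\sim p(x,a,\cdot).$$
Szepesvári [13], working in the monotone framework of Bertsekas [2], studied such recursions for general, non-Markovian policies. He was motivated by the range of criteria between the expectation and the minimax, and he posed the problem of deciding which classes of policies contain a uniformly $\varepsilon$-optimal one. His general construction remembers the initial state. He obtained stationary policies for contractions, and pointed out that the argument breaks down in *decreasing* models, such as the rover's, where $c\le0$.

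In this article we settle the stationary case for countable decreasing models with bounded values, for the two principal families of criteria (Theorem 2.15).

* A convex criterion admits uniformly $\varepsilon$-optimal stationary policies in all such models if and only if $\rho(\xi)\le E\xi+C\operatorname{Var}\xi$ for some $C$ and all uniformly small $\xi$. In the language of Segal and Spivak [12], risk aversion must be of second order.
* A positively homogeneous criterion admits them if and only if it is concave, that is, risk seeking.

Thus two familiar ways of modelling robustness [5] fall on opposite sides. If nature pays a divergence penalty for altering the transition probabilities, stationary policies suffice. If nature chooses freely from a divergence ball, however small, they do not. The positive result (Theorem 2.9) also allows the criterion to vary with the state and the action.

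The closest earlier positive result known to us is that of Cavazos-Cadena and Montes-de-Oca [3], who treated exponential utility with bounded values. There a change of variables makes each policy operator affine. Van der Wal [14] extended Ornstein's theorem to expected rewards of both signs. Results for general recursive criteria use discounting [1], transience [4], or global stability of the policy operators [10]. We assume none of these. On the negative side, Nowak and Raghavan [8] showed that Ornstein's theorem fails in concurrent stochastic games, and Kiefer, Mayr, Shirmohammadi and Totzke [7] showed this for turn-based stochastic games. Our counterexample borrows their idea of a counter moved by the opponent. It needs no chance moves, which is what allows it to be transferred to all the criteria in question.

## 2 Results

**Notation.** $\mathcal B(\mathcal X)$ is the space of bounded real functions on $\mathcal X$, with supremum norm $\|\cdot\|$. Inequalities and limits of functions are pointwise. We write $s^+=\max(s,0)$, $\operatorname{osc}f=\sup f-\inf f$, and $1_D$ for the indicator of $D$. The supremum of the empty set is $-\infty$.

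**Decreasing Models.**

DEFINITION 2.1 *A* decreasing model *consists of a countable state space $\mathcal X$, a non-empty action set $\mathcal A$, a bounded cost function $c(x,a,y)\le0$, and functionals $\rho_{x,a}:\mathcal B(\mathcal X)\to\mathbb R$. Each $\rho_{x,a}$ is monotone, vanishes at $0$, commutes with the addition of constants, and is continuous along bounded decreasing sequences. The terminal cost is $0$, and*
$$(\mathcal Qf)(x,a)=\rho_{x,a}\big(c(x,a,\cdot)+f\big).$$

As in [13], policies are deterministic and may depend on the whole history. The cost $v_\pi$ of a policy is the limit of the recursively evaluated costs of its truncations, and $v^{*g}=\inf_\pi v_\pi$. A stationary policy is identified with a selector $\phi:\mathcal X\to\mathcal A$. The model is called *bounded* if $v^{*g}$ is bounded.

DEFINITION 2.2 *A* criterion *$\rho$ assigns a real number to each real random variable on a finite probability space. It depends only on the distribution, is monotone, and satisfies $\rho(0)=0$ and $\rho(\xi+s)=\rho(\xi)+s$ for $s\in\mathbb R$. It is* convex *or* concave *if it is so on each finite probability space, and* homogeneous *if $\rho(s\xi)=s\rho(\xi)$ for $s\ge0$. Convex homogeneous criteria are called* coherent.

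*A* $\rho$-model *is a decreasing model in which $\rho_{x,a}(f)=\rho(f(y))$, where $y$ has a finitely supported distribution $p(x,a,\cdot)$.*

The continuity required in Definition 2.1 is automatic in $\rho$-models, because a criterion is non-expansive in the maximum norm.

**Objectives.** We want to identify the criteria with the first of the following two properties.

DEFINITION 2.3 *A criterion $\rho$ has the* Ornstein property *if in every bounded $\rho$-model, for every $\varepsilon>0$, there is a stationary policy $\phi$ with $v_\phi\le v^{*g}+\varepsilon$.*

DEFINITION 2.4 *A convex criterion is* of second order *if there are $C,\delta_0>0$ such that*
$$\rho(\xi)\le E\xi+C\,E\xi^2\qquad\text{whenever }|\xi|\le\delta_0. \tag{1}$$
*A decreasing model is* of second order *if every $\rho_{x,a}$ is convex and satisfies (1), with the same $C$ and $\delta_0$, for the expectation $E$ under some probability $p(x,a,\cdot)$ on $\mathcal X$.*

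By centring $\xi$ and halving $\delta_0$, one may replace $E\xi^2$ by $\operatorname{Var}\xi$ in (1). No condition is imposed on large gambles.

The proofs are easier to read in terms of rewards. Put
$$r=-c,\qquad m(f)=-\rho(-f),\qquad V=-v^{*g},\qquad V_\phi=-v_\phi,\qquad QW(x,a)=m(r+W).$$
Here and below the dependence of $m$, $r$ and $E$ on $(x,a)$ is suppressed. Convexity of $\rho$ means concavity of $m$.

Let $V_0=0$ and $V_{n+1}=\sup_aQV_n(\cdot,a)$. By induction, no policy earns more than $V_n$ in $n$ steps, and suitable policies come uniformly close to it (cf. [13, Theorem 2.26]). As $r\ge0$, it follows that $V_n\uparrow V$. Every non-negative $W\in\mathcal B(\mathcal X)$ with $W\ge\sup_aQW(\cdot,a)$ therefore dominates $V$. In a bounded model, continuity gives $V=\sup_aQV(\cdot,a)$. The same statements hold for $V_\phi$, with $a=\phi(x)$.

**Two Auxiliary Results.** The first lemma is Ornstein's theorem for kernels whose mass may exceed one. The proof follows his method of fixing the policy on one set after another [9].

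LEMMA 2.5 *Let $D$ be countable and $\beta>0$. Let each $x\in D$ have a non-empty set of choices $b$, and define $S$ by*
$$e^{-\beta SW(x,b)}=k_0(x,b)+\sum_{y\in D}k(x,b,y)e^{-\beta W(y)},$$
*where the coefficients are non-negative and have a positive finite sum. Put $W_0=0$ and $W_{n+1}=(\sup_bSW_n(\cdot,b))^+$, and assume that $W^*=\lim W_n$ is bounded. Let $W^\sigma$ be the corresponding limit when the choices are fixed by a selector $\sigma$. Then for every $\zeta>0$ there is a $\sigma$ with $W^\sigma\ge W^*-\zeta$.*

*Proof.* The operator $S$ is monotone, and $S(W+s)\le SW+s$ for $s\ge0$. Call $W\ge0$ a supersolution if $W(x)\ge SW(x,b)$ for all $x$ and $b$. By dominated convergence, $W^*$ is the least supersolution.

We first show that $\sup_\sigma W^\sigma=W^*$. Fix $N$ and $\eta>0$, and let $W=\max_{n\le N}(W_n-2n\eta)$. If $W(z)>0$, the maximum at $z$ is attained by some $n\ge1$, and we choose $\sigma(z)$ with $SW_{n-1}(z,\sigma(z))\ge W_n(z)-\eta$. Since $W_{n-1}\le W+2(n-1)\eta$, this gives $SW(z,\sigma(z))\ge W(z)+\eta$. Define $\sigma$ arbitrarily elsewhere. If $g=\sup(W-W^\sigma)$ were positive, every $z$ with $W(z)>W^\sigma(z)$ would satisfy $W(z)\le W^\sigma(z)+g-\eta$, which is impossible. Hence $W^\sigma\ge W_N-2N\eta$, and the claim follows.

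Now fix $x$ and $\epsilon>0$. Take $\sigma$ with $W^\sigma(x)$ close to $W^*(x)$, so that $x$ belongs to $G=\{W^\sigma\ge W^*-\epsilon\}$. We make two claims.

(i) *Fixing the choices of $\sigma$ on $G$ lowers the optimal value by at most $\epsilon$.* Let $W'\ge W^\sigma$ be the new optimal value. The function $\min(W^*,W'+\epsilon)$ equals $W^*$ on $G$, and off $G$ both of its terms satisfy the inequalities for all choices. So it is a supersolution, and $W'+\epsilon\ge W^*$.

(ii) *If $W^\sigma(x)$ is close enough to $W^*(x)$, every selector agreeing with $\sigma$ on $G$ has value at least $W^*(x)-\epsilon$ at $x$.* In the variable $u=1-e^{-\beta W}$, the iteration under $\sigma$ is monotone and convex. Run it on $G$, starting from $0$, with the values off $G$ frozen at $su^*$, where $0\le s\le1$. Its limit $\Phi(s)$ at $x$ is convex in $s$, and $\Phi(1)\le u^*(x)$. Off $G$ we have $u^\sigma\le(1-\lambda)u^*$, where $\lambda=e^{-\beta\|W^*\|}(1-e^{-\beta\epsilon})$ does not depend on $\sigma$. Hence
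$$u^\sigma(x)\le\Phi(1-\lambda)\le(1-\lambda)u^*(x)+\lambda\Phi(0).$$
So $\Phi(0)\ge u^*(x)-(u^*(x)-u^\sigma(x))/\lambda$. Every selector agreeing with $\sigma$ on $G$ has $u(x)\ge\Phi(0)$, which proves (ii).

Finally, enumerate $D$ as $x_1,x_2,\ldots$. At stage $j$ apply (i) and (ii) to the problem left by the earlier stages, with $x=x_j$ and $\epsilon=2^{-j}\zeta$. The resulting selector loses at most $\zeta$ at each state. □

The second lemma will be used to glue local policies together. A loss of $\zeta$ for each move of size $h$ adds up to only $O(\zeta)$.

LEMMA 2.6 *Let $H:\mathcal X\to[0,L]$, let $W\ge0$ be bounded, and let $h>0$ and $0<\zeta\le h^2/(8L)$. Suppose that for all $x\in\mathcal X$ and $\theta\in[1/2,1]$,*
$$\theta H(x)-W(x)\le\zeta+\Big(\sup\{\theta H(y)-W(y):\ |H(y)-H(x)|\ge h\}\Big)^+. \tag{2}$$
*Then $W\ge H-K\zeta$, where $K=1+2L^2/h^2$.*

*Proof.* Put $\eta=2\zeta/h^2$, $\psi(s)=s-\eta s(2L-s)$ and $g=\sup(\psi(H)-W)$. Given $x$, take $\theta=\psi'(H(x))\in[1/2,1]$. For every $y$,
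$$\theta H(y)-\eta H(x)^2=\psi(H(y))-\eta\,(H(y)-H(x))^2 .$$
Subtracting $\eta H(x)^2$ from (2) therefore gives $\psi(H(x))-W(x)\le\zeta+(g-2\zeta)^+$. Thus $g\le\max(\zeta,g-\zeta)$, and so $g\le\zeta$. It remains to note that $\psi(s)\ge s-\eta L^2$. □

**Models of Second Order.** Throughout this part we fix a bounded model of second order, a number $L$ with $r\le L$ and $V+1\le L$, and a number $\mu\in(0,1/3]$. Put
$$\beta=3C/\mu,\qquad \delta_*=\min(\mu\delta_0,1/\beta),\qquad \delta=\min(1,\delta_*/12),\qquad \mathcal Eg=-\tfrac1\beta\log Ee^{-\beta g}.$$
For $t>0$ let $Q_tW=t\,m(r+W/t)$. Then $Q_1=Q$ and $Q_t(tW)=tQW$, so replacing $Q$ by $Q_t$ merely multiplies all values by $t$. By concavity, for $s>0$,
$$Q_{t+s}(W+g)\ge Q_tW+s\,m(r+g/s). \tag{3}$$
In particular $Q_t$ increases with $t$, and hence
$$\theta Q_tW=Q_{\theta t}(\theta W)\le Q_t(\theta W),\qquad 0<\theta\le1. \tag{4}$$
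Also $m\le E$. Indeed, concavity gives $m(f)\le-m(-sf)/s$, and (1) applies as $s\downarrow0$.

By (1), $\mu\,m(g/\mu)\ge Eg-\frac\beta3Eg^2$ whenever $\|g\|\le\delta_*$. This has two consequences:
$$\mu\,m(g/\mu)\ge\tfrac12Eg\quad\text{if }0\le g\le\delta_*, \tag{5}$$
$$\mu\,m(g/\mu)\ge\mathcal Eg\quad\text{if }\operatorname{osc}g\le\delta_*. \tag{6}$$
The first is immediate. For the second we may assume $\mathcal Eg=0$, so that $\|g\|\le\delta_*$. The inequality $e^{-s}\ge1-s+s^2/3$ for $|s|\le1$ then gives $Eg\ge\frac\beta3Eg^2$.

Part (ii) of the proof of Lemma 2.5 needs convexity, whereas $Q$ is concave. We get round this by making the intended change of value a part of the action.

DEFINITION 2.7 *A* $t$-plan *at $x$ is a pair $(a,Z)\in\mathcal A\times\mathcal B(\mathcal X)$ such that*
$$Q_tZ(x,a)\ge0\qquad\text{and}\qquad\|Z-V+V(x)\|\le3\delta.$$

*Let $D\subseteq\mathcal X$, and let $B(x)\subseteq\mathcal A$ be non-empty for $x\in D$. A bounded function $U\ge0$ is* $t$-attainable on $D$ by $B$ *if there are $\gamma\in(0,\delta]$ and functions $U_n\to U$, with $U-\gamma\le U_n\le U$, such that for $x\in D$*
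$$U_0(x)\le(U(x)-\gamma)^+,\qquad U_{n+1}(x)\le\max\Big\{(U(x)-\gamma)^+,\ \sup_{a\in B(x)}Q_tU_n(x,a)\Big\}.$$

Every state has a $1$-plan: take $a$ with $w=QV(x,a)\ge V(x)-\delta$, and $Z=V-w$. If $(a,Z)$ is a $t$-plan at $x$, then $m\le E$ gives
$$EZ\ge-t\,Er. \tag{7}$$
If moreover $\|W-V\|\le3\delta$, then $\operatorname{osc}(W-Z)\le12\delta\le\delta_*$. So (3), (6) and $r\ge0$ give
$$Q_{t+\mu}W(x,a)\ge\mathcal E(W-Z). \tag{8}$$

The right-hand side of (8) is an operator of the type covered by Lemma 2.5. The remaining difficulty is that (8) holds only near $V$, so the values of the auxiliary problems must be kept near $V$.

LEMMA 2.8 *Let $U$ be $t$-attainable on $D$ by $B$, let $D'\subseteq D$, and let $W\ge0$ be bounded. Then*
$$\sup_{\mathcal X}(\theta U-W)\le\Big(\sup_{\mathcal X\setminus D'}(\theta U-W)\Big)^+ \tag{9}$$
*in each of the following cases.*

*(a) $0<\theta\le1$, and $W(x)\ge Q_tW(x,a)$ for all $x\in D'$ and $a\in B(x)$.*

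*(b) $\theta=1$, $\|U-V\|\le\delta$, and $W(x)\ge\mathcal E(W-Z)$ for all $x\in D'$ and all $t$-plans $(a,Z)$ at $x$ with $a\in B(x)$.*

*Proof.* Let $g$ and $g'$ be the left and right sides of (9), and put $N=\max(g',g-\theta\gamma)$. We show by induction that $\theta U_n\le W+N$. This is clear off $D'$ and wherever $U_n\le(U-\gamma)^+$. In particular it holds for $n=0$.

Let $x\in D'$ and $(U(x)-\gamma)^+<w<U_{n+1}(x)$. Choose $a\in B(x)$ with $Q_tU_n(x,a)\ge w$. In case (a), (4) gives
$$\theta w\le Q_t(\theta U_n)(x,a)\le W(x)+N.$$
In case (b), the function $Z=U_n-w$ is within $\gamma$ of $U-U(x)$, and hence within $3\delta$ of $V-V(x)$. So $(a,Z)$ is a $t$-plan, and
$$W(x)\ge\mathcal E(W-U_n+w)\ge w-N.$$
Letting $w\uparrow U_{n+1}(x)$ completes the induction. In the limit $g\le N$, which forces $g\le g'$. □

THEOREM 2.9 *In a bounded decreasing model of second order, for every $\varepsilon>0$ there is a stationary policy $\phi$ with $v_\phi\le v^{*g}+\varepsilon$.*

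*Proof.* We cap the values at finitely many levels. We then construct one policy for use away from these levels and another for use near each of them, and join them with Lemma 2.6.

Put $h=\delta/10$, $K=1+2L^2/h^2$, $M=2(L+2)/\delta$ and $K'=K+1+4M$. Choose $\zeta>0$ so small that
$$K\zeta\le\delta,\qquad 4M(L+1)\zeta\le\min(\mu,\delta_*),\qquad K'\zeta\le h^2/(8L),\qquad KK'\zeta\le\mu.$$

*Step 1: the capped value.* Let $\bar V(x)$ be the least multiple of $\delta$ that is not below $V(x)$. Define $H_0=0$ and
$$H_{n+1}(x)=\min\Big\{\bar V(x),\ \big(\sup\mathcal E(H_n-Z)\big)^+\Big\},$$
where the supremum is over the $1$-plans at $x$. Let $H$ be the limit of this increasing sequence, and let $\Gamma=\{H=\bar V\}$. For $x\notin\Gamma$ we have $H(x)\ge\mathcal E(H-Z)$ for every $1$-plan at $x$.

The functions $\max(V_n,V-\delta)$ show that $V$ is $1$-attainable on $\mathcal X$ by $\mathcal A$. Lemma 2.8(b), with $U=V$, $W=H$ and $D'=\mathcal X\setminus\Gamma$, gives $V\le H$. Therefore
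$$V\le H\le V+\delta\le L.$$
By (8), the functions $\max(H_n,H-\delta)$ show that $H$ is $(1+\mu)$-attainable on $\mathcal X$ by $\mathcal A$.

*Step 2: a policy away from the levels.* Consider the problem of Lemma 2.5 on $\mathcal X\setminus\Gamma$ in which the choices are the $1$-plans and $SW=\mathcal E(W-Z)$. All functions are extended by $H$ on $\Gamma$.

Since $H$ is a supersolution, the optimal value of this problem is at most $H$. By induction it dominates every $H_n$, so it equals $H$. Lemma 2.5 provides a selector of plans, with actions $\phi_\circ$, whose value $U_\circ$ satisfies
$$H-\zeta\le U_\circ\le H.$$
Take the maximum of each of its iterates with $U_\circ-\delta$ and apply (8). This shows that $U_\circ$ is $(1+\mu)$-attainable on $\mathcal X\setminus\Gamma$ by $\phi_\circ$.

*Step 3: imposing this policy costs little.* Let $\Delta(x)$ be the distance from $H(x)$ to $\delta\mathbb Z$. Then $\Delta=0$ on $\Gamma$, and $|\Delta(x)-\Delta(y)|\le|H(x)-H(y)|$. Put
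$$B(x)=\{\phi_\circ(x)\}\ \text{ if }\Delta(x)\ge2h,\qquad B(x)=\mathcal A\ \text{ otherwise.}$$
Let $Y$ be the increasing limit of
$$Y_0=0,\qquad Y_{n+1}(x)=\min\Big\{H(x),\ \sup_{a\in B(x)}Q_{1+\mu}Y_n(x,a)\Big\}.$$
The functions $\max(Y_n,Y-\delta)$ show that $Y$ is $(1+\mu)$-attainable on $\mathcal X$ by $B$. Wherever $Y(x)<H(x)$, we have $Y(x)\ge Q_{1+\mu}Y(x,a)$ for all $a\in B(x)$.

We check (2) for $W=Y$ by means of Lemma 2.8(a).

* If $\Delta(x)<h$, take $U=H$ and $D'=\{Y<H\}\cap\{\Delta<2h\}$.
* If $\Delta(x)\ge h$, take $U=U_\circ$ and $D'=\{Y<H\}\setminus\Gamma$.

In both cases $H-\zeta\le U\le H$, and every $y\notin D'$ satisfies $\theta H(y)-Y(y)\le0$ or $|H(y)-H(x)|\ge h$. So (2) holds, and Lemma 2.6 gives
$$H-K\zeta\le Y\le H.$$
In particular $\|Y-V\|\le\delta$.

*Step 4: a policy near a level.* Fix $l\in\delta\mathbb Z$ such that $D=D_l=\{|H-l|<4h\}$ is non-empty. Then $l\ge0$. Put
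$$\kappa=\kappa(x,a)=E(r+1_{\mathcal X\setminus D}).$$
Consider the problem of Lemma 2.5 on $D$ in which the choices at $x$ are the $(1+\mu)$-plans $(a,Z)$ with $a\in B(x)$. Such plans exist by Step 2, because $1$-plans are $(1+\mu)$-plans. All functions are extended by $Y$ off $D$, and $S$ is defined by
$$e^{-\beta SW}=\frac{Ee^{-\beta(W-Z)}+M\kappa\,e^{-\beta Y(x)}}{1+M\kappa}. \tag{10}$$
The second term in the numerator takes the place of the cap.

Let $\bar W=l+\delta$ on $D$. By (7), $E(\bar W-l-\delta-Z)\le(L+2)\kappa$. Also $l+\delta-Y(x)\ge\delta/2$ for $x\in D$. Using $e^s\ge1+s$ we get
$$(1+M\kappa)\,e^{-\beta(S\bar W-l-\delta)}\ \ge\ 1-\beta(L+2)\kappa+M\kappa(1+\beta\delta/2)\ =\ 1+M\kappa .$$
So $\bar W$ is a supersolution, and the optimal value satisfies $W^*\le l+\delta\le V+3\delta$ on $D$.

By (10), $SW^*$ lies between $\mathcal E(W^*-Z)$ and $Y(x)$. At a state with $W^*(x)<Y(x)$, the inequality $SW^*\le W^*(x)$ therefore implies $\mathcal E(W^*-Z)\le W^*(x)$. Lemma 2.8(b), with $U=Y$ and $D'=\{W^*<Y\}$, now gives $W^*\ge Y$.

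By Lemma 2.5 there is a selector of plans, with actions $\phi_l$, whose iterates $W_n$ increase to a function $W$ with $Y-\zeta\le W\le W^*$. Put $R_n=\max(W_n,W-\zeta)$. Then $\|R_n-V\|\le3\delta$.

Suppose that $x\in D$ and $w=R_{n+1}(x)>(W(x)-\zeta)^+$, and let $(a,Z)$ be the plan selected at $x$. Then $w\le SR_n$ and $w\ge Y(x)-2\zeta$. From (10),
$$Ee^{-\beta(R_n-Z-w)}\le1+M\kappa\big(1-e^{-\beta(Y(x)-w)}\big)\le1+2\beta M\zeta\kappa .$$
Hence, by (8),
$$Q_{1+2\mu}R_n(x,a)\ge\mathcal E(R_n-Z)\ge w-2M\zeta\kappa .$$
To remove the error term, put $g=4M\zeta\,1_{\mathcal X\setminus D}$. By the choice of $\zeta$, the function $4M\zeta(r+1_{\mathcal X\setminus D})$ is at most $\mu r+g$ and at most $\delta_*$. So (3) and (5) yield
$$Q_{1+3\mu}(R_n+g)(x,a)\ge Q_{1+2\mu}R_n(x,a)+2M\zeta\kappa\ge w.$$
The functions $R_n+g$ thus show that $U^l=W+g$ is $(1+3\mu)$-attainable on $D_l$ by $\phi_l$, with $\gamma=\zeta$. Moreover,
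$$U^l\ge H-(K+1)\zeta\ \text{ on }D_l,\qquad U^l\le H+4M\zeta\ \text{ off }D_l. \tag{11}$$

*Step 5: gluing.* The sets $D_l$ are disjoint. Let $\phi=\phi_l$ on $D_l$, and $\phi=\phi_\circ$ outside their union. Since $\phi_l(x)\in B(x)$, we have $\phi=\phi_\circ$ on the whole of $\{\Delta\ge2h\}$.

Put $t=1+3\mu$ and $W=tV_\phi$, so that $W(x)=Q_tW(x,\phi(x))$ for all $x$. We use Lemma 2.8(a) once more.

* If $|H(x)-l|<3h$ for some $l\in\delta\mathbb Z$, take $U=U^l$ and $D'=D_l$.
* If $\Delta(x)\ge3h$, take $U=U_\circ$ and $D'=\{\Delta\ge2h\}$. Here $U_\circ$ is $t$-attainable because $Q_t\ge Q_{1+\mu}$.

In both cases every $y\notin D'$ has $|H(y)-H(x)|\ge h$. By (11) and Step 2, (2) holds with $K'\zeta$ in place of $\zeta$. Lemma 2.6 gives
$$(1+3\mu)V_\phi\ge H-KK'\zeta\ge V-\mu .$$
Hence $V_\phi\ge V-(1+3L)\mu$. Since $\mu$ can be taken arbitrarily small, the theorem follows. □

EXAMPLE 2.10 Let $d=d(p,q)$ be the Hellinger distance, $d^2=\sum(\sqrt p-\sqrt q)^2$. Since $|p-q|\le2\sqrt p\,|\sqrt p-\sqrt q|+(\sqrt p-\sqrt q)^2$, the Cauchy–Schwarz inequality gives
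$$|E_qf-E_pf|\le2d\,(E_pf^2)^{1/2}+\|f\|\,d^2. \tag{12}$$
Suppose that $\rho_{x,a}(f)=\sup_q(E_qf-\alpha_{x,a}(q))$, where $q$ ranges over distributions on a finite set depending on $(x,a)$. Assume that $\alpha_{x,a}(p)=0$ for $p=p(x,a,\cdot)$, and that $\alpha_{x,a}(q)\ge\lambda d(p,q)^2$ for a fixed $\lambda>0$. Then (12) gives (1) with $\delta_0=\lambda/2$ and $C=2/\lambda$.

In particular, Theorem 2.9 covers finitely branching turn-based games with bounded non-negative rewards and bounded value in which the opponent has one free move and pays the decision maker a fee of at least $2\lambda$ for any other. The counterexample of [7] shows that the fee cannot be dropped.

**Simulating an Opponent.** A *lottery tree* is a finite rooted tree with a probability distribution on the children of each inner node. Given rewards at the leaves, its value is computed by applying $m$ backwards to the root.

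DEFINITION 2.11 *A criterion* simulates an opponent *if for every $e>0$ there is a lottery tree, with leaves labelled $0,1,2$, whose value $F(u_1,u_2)$ for the respective rewards $0,u_1,u_2$ satisfies*
$$|F(u_1,u_2)-\min(u_1,u_2)|\le e\qquad\text{for all }u_1,u_2\in[0,4].$$

Since $0\le F\le4$, such trees can be composed. So the minimum of any finite number of arguments in $[0,4]$ can be approximated to any accuracy.

THEOREM 2.12 *If $\rho$ simulates an opponent, then there is a bounded $\rho$-model with two actions, containing states $z_1,z_2,\ldots$, such that*
$$v^{*g}(z_i)\le-\tfrac12\ \text{ for all }i,\qquad\text{while}\qquad\sup_iv_\phi(z_i)=0\ \text{ for every stationary }\phi .$$

*Proof.* Let $e_i=2^{-i-3}$, $\mathcal G_0=\{0\}$, and $\mathcal G_i=2^{-i}\mathbb Z\cap[0,1]$ for $i\ge1$. The *main states* are the pairs $(i,v)$ with $v\in\mathcal G_i$. Think of $i$ as a counter and of $v$ as a debt owed by the opponent. All pairs with $v=0$ are identified with one absorbing state, which gives no reward.

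At $(i,v)$ with $v>0$, the decision maker selects a stake $s\in\{2e_1,\ldots,2e_i\}$ through a finite chain of binary choices. Then one of the following outcomes occurs:
$$\text{go to }(i-1,v')\text{ with reward }(v-s-v')^+,\qquad v'\in\mathcal G_{i-1};$$
$$\text{go to }(i+1,v')\text{ with reward }(v+2s-v')^+,\qquad v'\in\mathcal G_{i+1}.$$
The outcome is determined by a lottery tree which approximates the minimum over these outcomes within $e_i$. Each triple $(i,v,s)$ has its own copy of the tree, whose nodes are auxiliary states. Leaves labelled $0$ lead to the absorbing state. There are no other rewards. Put $z_i=(i,1)$.

A function on the main states extends to the auxiliary states by backward evaluation, so it suffices to check supersolution inequalities on the main states. The function equal to $0$ at the absorbing state and to $2$ at the other main states is a supersolution. Indeed, the rewards are at most $5/4$, and the outcome $(i-1,0)$ is worth at most $1$. Hence the model is bounded, and all arguments of the trees lie in $[0,4]$.

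*The optimal value.* Let $b_i=\max_{v\in\mathcal G_i}(v-V(i,v))$, so that $0\le b_i\le1$ and $b_0=0$. For $v>0$ and each available stake $s$, the Bellman equation gives
$$V(i,v)\ge\min(v-s-b_{i-1},\ v+2s-b_{i+1})-e_i.$$
Therefore
$$b_i\le e_i+\max(b_{i-1}+s,\ b_{i+1}-2s). \tag{13}$$
Suppose that $b_i-b_{i-1}>3e_i$ for some $i$. The stake $s=2e_i$ is available at every counter value $j\ge i$. If $b_j-b_{j-1}>s+e_j$, as is the case for $j=i$, then (13) gives
$$b_{j+1}-b_j\ge2s-e_j>s+e_{j+1}.$$
By induction $b_j\to\infty$, a contradiction. So $b_i\le3\sum_{j\ge1}e_j=3/8$, and $V(z_i)\ge1/2$.

*Stationary policies.* Suppose that $V_\phi(z_i)\ge2w>0$ for all $i$. Put $w_i=2w-e_i$, so that $w_i-e_i=w_{i-1}$. We consider only indices so large that $w_{i-1}\ge w$. Let $v_i$ be the least $v\in\mathcal G_i$ with $V_\phi(i,v)\ge w_i$. Then $v_i>0$. Let $s_i$ be the stake chosen by $\phi$ at $(i,v_i)$.

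Let $v'$ be the least element of $\mathcal G_{i-1}$ that is not below $v_i-s_i$. The outcome $(i-1,v')$ carries no reward, so $V_\phi(i-1,v')\ge w_i-e_i=w_{i-1}$. Hence $v'\ge v_{i-1}>0$. By minimality $v'<v_i-s_i+2^{1-i}$, and so
$$0<s_i\le v_i-v_{i-1}+2^{1-i}.$$
It follows that $\sum s_i<\infty$ and $v_i-v_{i+1}\le2^{-i}$. The move from $(i,v_i)$ to $(i+1,v_{i+1})$ thus carries a reward of at most $2s_i+2^{-i}$. Put
$$\tau_i=\sum_{j\ge i}(2s_j+2^{-j}+e_j).$$
Replacing $V_\phi(i,v_i)$ by $\min(V_\phi(i,v_i),\tau_i)$ for all large $i$ leaves a non-negative supersolution for $\phi$. Since $V_\phi$ is the least one, $w\le V_\phi(i,v_i)\le\tau_i\to0$. This is a contradiction. □

The next proof uses Kakutani's observation that Hellinger affinities multiply [6].

PROPOSITION 2.13 *A convex criterion that is not of second order simulates an opponent.*

*Proof.* We first note that $m\le E$. On a uniform probability space this follows from concavity, by averaging over permutations. A general variable is dominated by one with rational probabilities and almost the same mean, so the inequality always holds.

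Fix $\eta>0$. Since (1) fails, there is a variable $\xi$ on a finite space $(\Omega,p)$ with
$$|\xi|\le\eta,\qquad m(\xi)<E_p\xi-\eta^{-1}E_p\xi^2.$$
Let $q$ be a supergradient of $m$ at $\xi$. It is a probability vector, because $m$ is monotone and commutes with the addition of constants. With $\alpha=m(\xi)-E_q\xi$ we have
$$m(f)\le E_qf+\alpha\qquad\text{for all }f,$$
and $f=0$ shows that $\alpha\ge0$.

Put $\Lambda=E_p\xi-E_q\xi=\alpha+E_p\xi-m(\xi)$. Then $\Lambda>\alpha$ and $E_p\xi^2\le\eta\Lambda$. In particular $d=d(p,q)>0$. By (12),
$$\Lambda\le2d\sqrt{\eta\Lambda}+\eta d^2\le\Lambda/2+3\eta d^2,$$
so $\alpha\le6\eta d^2$.

Take the tree of $n=\lceil\eta^{-1/2}d^{-2}\rceil$ independent draws from $p$. Since $d^2\le2$, we have $n\alpha\le6\sqrt\eta+12\eta$. The product measures satisfy
$$\sum\min(p^n,q^n)\le\Big(\sum\sqrt{pq}\Big)^n=(1-d^2/2)^n\le\tau:=\exp(-\eta^{-1/2}/2).$$
Label a leaf $1$ if $p^n\ge q^n$ there, and $2$ otherwise. Iterating $m\le E_p$ gives $F\le u_1+4\tau$. Iterating $m\le E_q+\alpha$ gives $F\le u_2+4\tau+n\alpha$. Monotonicity gives $F\ge\min(u_1,u_2)$. The errors vanish as $\eta\to0$. □

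For homogeneous criteria we use a law of large numbers. Its proof is the Taylor argument familiar from sublinear expectations [11], which needs no convexity here.

PROPOSITION 2.14 *A homogeneous criterion that is not concave simulates an opponent.*

*Proof.* The functional $m$ is not subadditive. After adding constants, we obtain $f_1,f_2$ on a finite probability space with
$$m(f_1)=m(f_2)=0,\qquad m(f_1+f_2)=3s>0.$$
Let $\chi$ be smooth and non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[s,\infty)$. If $m(f)=0$, then by Taylor's formula and homogeneity
$$m\big(\chi(z+f/n)\big)=\chi(z)+\chi'(z)\,m(f)/n+O(n^{-2})=\chi(z)+O(n^{-2}),$$
uniformly in $z$. Take the tree of $n$ independent draws, and let $\bar f$ be the average of $f$ along a branch. By iteration, the leaf reward $\chi(z+\bar f)$ has value $\chi(z)+O(1/n)$.

Label a leaf $1$ if $\bar f_1>s$, label it $2$ if $\bar f_1\le s<\bar f_2$, and label it $0$ otherwise. Put $f_3=f_1+f_2-3s$, so that $m(f_3)=0$. The reward $R$ at every leaf satisfies
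$$R\le u_2+4\chi(\bar f_1),\qquad R\le u_1+4\chi(\bar f_2),\qquad R\ge\min(u_1,u_2)-4+4\chi(s+\bar f_3).$$
The values of the three right-hand sides are $u_2$, $u_1$ and $\min(u_1,u_2)$, up to errors $O(1/n)$ that do not depend on $u_1,u_2$. □

**Existence of Uniformly Nearly Optimal Stationary Policies.**

THEOREM 2.15 *(i) A convex criterion has the Ornstein property if and only if it is of second order.*

*(ii) A homogeneous criterion has the Ornstein property if and only if it is concave.*

*In both families, a criterion without the property satisfies the conclusion of Theorem 2.12.*

*Proof.* Necessity and the last assertion follow from Theorem 2.12 and Propositions 2.13 and 2.14. Sufficiency in (i) is a special case of Theorem 2.9.

For sufficiency in (ii), note that $m$ is sublinear. On the finite support of each $p(x,a,\cdot)$ it therefore has the form $m(f)=\max_{q\in P(x,a)}E_qf$, for a set $P(x,a)$ of probability vectors. Consider the model with the expectation criterion whose actions at $x$ are the pairs $(a,q)$ with $q\in P(x,a)$. It has the same optimal value $V$. By Theorem 2.9, or by [9], it has a stationary policy $(\phi,q)$ with value at least $V-\varepsilon$. Since $E_q\le m$, we get $V_\phi\ge V-\varepsilon$. □

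COROLLARY 2.16 *The expectation is the only coherent criterion with the Ornstein property.*

*Proof.* Every convex criterion satisfies $\rho\ge E$, as shown in the proof of Proposition 2.13. If $\rho$ is also homogeneous and satisfies (1), then $\rho(\xi)=\rho(s\xi)/s\le E\xi+Cs\,E\xi^2$ for all small $s>0$. So $\rho=E$. □

EXAMPLE 2.17 Let $D(q,p)$ be the relative entropy in either direction, the $\chi^2$-divergence, the squared Hellinger distance, or the $\ell^1$-distance, with $q$ carried by the support of $p$. Each of these dominates $d(p,q)^2$. By Example 2.10, the penalized criterion
$$\rho(\xi)=\sup_q\big(E_q\xi-\lambda D(q,p)\big)$$
has the Ornstein property for every $\lambda>0$. Penalizing the entropy of $q$ relative to $p$ gives exponential utility, the case treated in [3].

The constrained criterion $\rho(\xi)=\sup\{E_q\xi:D(q,p)\le\lambda\}$ is coherent and differs from the expectation, so it lacks the property for every $\lambda>0$. The same holds for the minimax criterion and for the conditional value-at-risk at every non-trivial level. Quantiles at levels in $(0,1)$ lack the property by Theorem 2.15(ii).

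**Final Remarks.** Under the minimax criterion the lottery trees in Theorem 2.12 compute exact minima. The construction then shows that uniformly nearly optimal positional strategies can fail to exist in a deterministic, finitely branching game with non-negative rewards and bounded value. In all our counterexamples, policies that remember the initial state are still uniformly $\varepsilon$-optimal [13, Theorem 2.22].

Theorem 2.15 concerns additive errors, bounded costs and values, and deterministic policies. It does not decide which criteria preserve Ornstein's relative bound $(1-\varepsilon)V$, nor does it treat unbounded values. The classification also remains open for criteria that are neither convex nor homogeneous, and for recursions that do not commute with the addition of constants.
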